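# SHARP BANDWIDTH CONDITIONS AND HIGHER-ORDER COVERAGE FOR SMOOTHED EMPIRICAL LIKELIHOOD QUANTILE INTERVALS

Claude

*Autonomous unpublished manuscript*

Chen and Hall showed that smoothed empirical likelihood intervals for a quantile $\theta_q$ have coverage error $O(n^{-1})$, or $O(n^{-2})$ after Bartlett correction, for suitable bandwidths $h$ with $nh/\log n\to\infty$. We replace that side condition by a sharp one, and extend the two intervals to a sequence indexed by $k\ge1$. Suppose the density $f$ is positive and slightly more than continuous at $\theta_q$, and the kernel is symmetric and lies in a class containing the usual continuous, compactly supported kernels. For nonrandom $h\to0$, the $k$th interval has coverage error $O(n^{-k})$, uniformly over a range of nominal levels, if and only if the smoothing bias is $O(n^{-(k+1)/2})$ and $\rho\,nhf(\theta_q)\ge(k-\frac12)\log n-O(1)$. Here $\rho$ is an explicit constant of the kernel. Under Chen and Hall's assumptions on $f$ and on a kernel of order $r$, an error of $O\{n^{1-2r}(\log n)^{2r}\}$ is attainable.

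*AMS subject classifications.* Primary 62G15; secondary 62G30, 62E20.

*Key words and phrases.* Bandwidth, Bartlett correction, coverage error, Edgeworth expansion, empirical likelihood, lattice distribution, quantile.

## 1. Introduction

Empirical likelihood [Owen (1988)] gives confidence intervals for a mean whose coverage error, in regular cases, is $O(n^{-1})$. A Bartlett correction lowers this to $O(n^{-2})$ [DiCiccio, Hall and Romano (1991)]. For a quantile the likelihood ratio depends only on a binomial count, and discreteness leaves an error of size $n^{-1/2}$. Chen and Hall (1993) recovered the two regular rates by kernel smoothing. For a kernel of order $r$ and a bandwidth $h$, they found that the rates correspond to boundedness of $nh^r$ and of $n^3h^{2r}$, respectively.

Those conditions say how large $h$ may be. They were obtained under the assumption that $nh/\log n\to\infty$, and in the other direction Chen and Hall noted only that the rate $n^{-1}$ is lost when $nh\log n\to0$. The question of how small $h$ may be was thus left open. It matters because bias decreases with $h$, so that the smallest admissible bandwidth governs the accuracy that can ultimately be reached.

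In this paper we answer the question for a class of kernels that includes the usual continuous, compactly supported ones. The binomial oscillation in coverage survives smoothing, damped by the factor $\exp\{-\rho\,nhf(\theta_q)\}$, where

$$\rho=\inf_{j\ge1}\int\{1-\cos 2\pi jG(u)\}\,du$$

and $G$ is the integrated kernel. We construct intervals $I_1,I_2,\dots$, the first uncorrected and the second Bartlett-corrected. Under the smoothness assumptions of Chen and Hall, with $f^{(r-1)}(\theta_q)\neq0$ and with a symmetric kernel in the case of the median, $I_k$ has coverage error $O(n^{-k})$ over a range of levels if and only if

$$n^{k+1}h^{2r}=O(1)\quad\text{and}\quad \rho\,nhf(\theta_q)\ge(k-\tfrac12)\log n-O(1).$$

For symmetric kernels such as Epanechnikov's, and nonincreasing bandwidths, the same criterion holds at each single level.

The results also improve the rate and weaken the smoothness needed. With nothing more assumed of the density or kernel than Chen and Hall assume, the error $n^{-2}$ can be reduced to $n^{1-2r}(\log n)^{2r}$, which is $n^{-3}(\log n)^4$ for a second-order kernel. The rate $n^{-2}$ itself needs no derivative of $f$: a Hölder exponent above $\frac12$ is enough.

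The intervals are defined in Section 2, and their coverage is described in Section 3. Section 4 treats the Bartlett factors used by Chen and Hall, and the best attainable rate. The constant $\rho$ is examined in Section 5, and Section 6 contains the proofs.

Among competing methods, interpolation of order statistics gives error $O(n^{-1})$ [Beran and Hall (1993)]. Ho and Lee (2005) reduced this by calibration to $O(n^{-3/2})$, and to $O(n^{-25/14})$ using a smoothed bootstrap; see also Goldman and Kaplan (2017). Whang (2006) and Kaplan and Sun (2017) developed higher-order theory for smoothed quantile regression, and Maesono, Moriyama and Lu (2016) did so for a smoothed sign test. Like Chen and Hall, they work with bandwidths large enough for lattice effects to disappear.

Several of our tools are familiar. Correction by repeated inversion of Edgeworth series goes back to Hall (1983) and Withers (1983); we use it also to cancel the terms that are linear in the smoothing bias. The oscillating terms of the binomial distribution are those of Esseen (1945), and their effect on coverage was studied by Brown, Cai and DasGupta (2002). The closest analogue of our threshold is in Dolgopyat and Hafouta (2022). They characterise the validity of Edgeworth expansions for sums of bounded integer-valued variables through the characteristic function at resonant points, and give a logarithmic sufficient condition.

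Neither that work nor the standard theory of Bhattacharya and Ghosh (1978) applies directly here. Our statistic is nonlinear, and its summands are neither lattice nor uniformly smooth. We instead condition on the observations within distance $h$ of $\theta_q$, and study the fractional part of the resulting binomial cut-off.

## 2. Smoothed empirical likelihood and its corrections

Let $X_1,\dots,X_n$ be independent with distribution function $F$. Fix $0<q<1$, and let $F(\theta_q)=q$. The kernel $K$ and the nonrandom bandwidth $h=h(n)>0$ are subject throughout to the following condition.

**(2.1)** *$K$ is bounded, vanishes outside $[-1,1]$ and integrates to $1$; $h\to0$; and near $\theta_q$, $F$ has a density $f$ with $f(\theta_q)>0$ and $\{f(\theta_q+u)-f(\theta_q)\}\log|u|\to0$ as $u\to0$.*

Any compactly supported kernel can be rescaled to vanish outside $[-1,1]$. Put $G(u)=\int_{-\infty}^uK$, $Y_i(\theta)=G\{(\theta-X_i)/h\}$ and $w_i(\theta)=Y_i(\theta)-q$. The smoothed log likelihood ratio, in dual form, and its signed root are

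$$l_h(\theta)=2\sup_t\sum_{i=1}^n\log\{1+tw_i(\theta)\},\qquad R(\theta)=\operatorname{sgn}\Big\{\sum_i w_i(\theta)\Big\}\,l_h(\theta)^{1/2}. \tag{2.2}$$

The supremum is over those $t$ for which every $1+tw_i(\theta)$ is positive. We omit the argument $\theta$ when it equals $\theta_q$, and write $Y$ for a generic $Y_i$.

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions. For a nominal level $\alpha$, define $x$ by $2\Phi(x)-1=\alpha$. Set

$$\sigma^2=q(1-q),\qquad m=nhf(\theta_q),\qquad \mu=E(Y)-q,\qquad d=n^{1/2}\mu\,(\operatorname{var}Y)^{-1/2}.$$

Thus $\mu$ is the smoothing bias, and about $2m$ observations are expected in the *window* $(\theta_q-h,\theta_q+h)$. Let $\lambda=(\lambda_3,\lambda_4,\dots)$ be the standardised central moments of $Y$. Let $\hat\lambda(\theta)$ be those of the sample $Y_1(\theta),\dots,Y_n(\theta)$, taken as zero if that sample is constant.

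Given $k\ge1$ and polynomials $s_2,\dots,s_{2k-2}$, each in finitely many components of $\lambda$, put

$$R^\pm(\theta)=R(\theta)-\sum_{j\text{ odd}}n^{-j/2}s_j\{\hat\lambda(\theta)\}\mp\sum_{j\text{ even}}n^{-j/2}s_j\{\hat\lambda(\theta)\},$$

$$I_k=\{\theta:\ R^+(\theta)\le x,\ R^-(\theta)\ge-x,\ |R(\theta)|\le x+1\}.$$

The last constraint only excludes remote values of $\theta$, where $\hat\lambda(\theta)$ is unstable.

To choose the $s_j$, expand $P(R^+\le x)-P(R^-<-x)$ as a formal Edgeworth series, with $d$ and $\lambda$ held fixed:

$$\Phi(x-d)-\Phi(-x-d)+\sum_{a\ge1}n^{-a/2}\Gamma_a(d,\lambda). \tag{2.3}$$

This is an algebraic operation, specified in Step 2 of Section 6. For $j=2,3,\dots$ in turn, compute $\Gamma_j$ with $s_2,\dots,s_{j-1}$ in place and the remaining polynomials zero, and define

$$s_j(\lambda)=-\frac{\Gamma_j(0,\lambda)}{2\phi(x)}\quad(j\text{ even}),\qquad s_j(\lambda)=-\frac{(\partial\Gamma_j/\partial d)(0,\lambda)}{2x\phi(x)}\quad(j\text{ odd}). \tag{2.4}$$

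The even terms adjust the level, and the odd terms remove the first-order effect of bias. The coefficients of $s_j$ are polynomials in $x$ and $1/x$, and do not depend on $F$, $K$, $h$ or $q$.

The set $I_1$ is the uncorrected interval of Chen and Hall. The Appendix gives $s_2=\frac12x(\frac12\lambda_4-\frac13\lambda_3^2)$, so $I_2$ is a Bartlett-corrected interval. When $F$ is continuous, two further properties hold outside an event whose probability is smaller than any power of $n^{-1}$. The set $I_k$ lies between the uncorrected sets with critical points $x\pm Cn^{-1}$, and it is an interval if $K\ge0$. Both are checked at the end of Section 6. We use the word "interval" for signed kernels too.

## 3. Coverage accuracy for arbitrary bandwidths

For integers $j\ge1$, define

$$\rho_j=\int\{1-\cos2\pi jG(u)\}\,du,\qquad \vartheta_j=\int\sin2\pi jG(u)\,du,\qquad \rho=\inf_j\rho_j.$$

Let $\rho^*$ be the Lebesgue measure of $\{K\ne0\}$. By the area formula, $G$ carries Lebesgue measure on that set to an absolutely continuous measure. The Riemann–Lebesgue lemma then gives $\liminf\rho_j\ge\rho^*$. Each $\rho_j$ is positive, and so $\rho>0$. Our sharp results assume that

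$$\rho<\rho^*. \tag{3.1}$$

In that case $\mathscr J=\{j:\rho_j=\rho\}$ is finite and nonempty. Section 5 shows that (3.1) holds for the usual continuous, compactly supported kernels of every order.

Fix a compact interval $\mathscr A\subset(0,1)$ of positive length, and put

$$\Delta_k=\sup_{\alpha\in\mathscr A}|P(\theta_q\in I_k)-\alpha|,$$

$$W_n(x)=\sum_{j\in\mathscr J}j^{-1}\cos\big[2\pi j\{nq+\tfrac16(1-2q)x^2\}-m\vartheta_j\big]\sin(2\pi j\sigma xn^{1/2}).$$

Our first result places no lower bound on $h$.

**THEOREM 3.1.** *Assume (2.1), (3.1) and $n\mu^2\to0$, and fix $k\ge1$. For some $\rho'>\rho$, uniformly in $\alpha\in\mathscr A$,*

$$\begin{aligned}P(\theta_q\in I_k)={}&\alpha-\sigma^{-2}x\phi(x)\,n\mu^2\{1+o(1)\}\\&+\frac{2\phi(x)}{\pi\sigma}\,n^{-1/2}e^{-\rho m}\{W_n(x)+o(1)\}+O(n^{-k}+n^{-1/2}e^{-\rho'm}).\end{aligned} \tag{3.2}$$

*If (3.1) is dropped, then $\Delta_k=O(n^{-k}+n\mu^2+n^{-1/2}e^{-cm})$ for each $c<\min(\rho,\rho^*)$.*

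Bias therefore enters only through its square, and lowers coverage. The term in $W_n$ is what remains of the discreteness of the sign test. When $nh/\log n\to\infty$ it is smaller than every power of $n^{-1}$, which is why it is absent from earlier expansions. The next theorem shows that the two effects cannot cancel.

**THEOREM 3.2.** *Assume (2.1) and (3.1), and that either $q\ne\frac12$ or $K$ is symmetric. For each $k\ge1$,*

$$n^{-k}+\Delta_k\asymp n^{-k}+\min(1,n\mu^2)+n^{-1/2}e^{-\rho m}. \tag{3.3}$$

*In particular, $\Delta_k=O(n^{-k})$ if and only if*

$$n^{k+1}\mu^2=O(1)\quad\text{and}\quad\liminf_{n\to\infty}\{\rho\,nhf(\theta_q)-(k-\tfrac12)\log n\}>-\infty. \tag{3.4}$$

Here $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity for large $n$. The proviso about the median has a simple explanation. If $q=\frac12$, $\mathscr J=\{1\}$ and $\vartheta_1\ne0$, then $W_n$ vanishes identically whenever $\cos m\vartheta_1=0$.

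To compare (3.4) with the conditions of Chen and Hall, we recall their smoothness assumption.

**(3.5)** *For some $r\ge2$, $\int u^jK(u)\,du$ is zero for $1\le j<r$ and equals $\kappa\neq0$ for $j=r$; and $f^{(r-1)}$ exists near $\theta_q$ and is continuous at $\theta_q$.*

Under (3.5), Taylor's formula gives

$$\mu=\int\{F(\theta_q-hu)-q\}K(u)\,du=(-h)^r\kappa f^{(r-1)}(\theta_q)/r!+o(h^r). \tag{3.6}$$

The first part of (3.4) then follows from $n^{k+1}h^{2r}=O(1)$, and is equivalent to it if $f^{(r-1)}(\theta_q)\neq0$. For $k=1,2$ these are their upper bounds on $h$. The second part of (3.4) takes the place of $nh/\log n\to\infty$, and locates the least admissible value of $nh$ to within a bounded amount.

At a single level, an erratic bandwidth sequence could exploit sample sizes for which $W_n(x)$ happens to be small. Monotonicity of $h$ prevents this.

**THEOREM 3.3.** *Assume (2.1) and (3.1), that $K$ is symmetric with $\rho=\rho_1$, and that $h(n)$ is nonincreasing. For any fixed $\alpha\in(0,1)$ and $k\ge1$, $P(\theta_q\in I_k)=\alpha+O(n^{-k})$ if and only if (3.4) holds.*

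## 4. Bartlett correction and faster rates

The interval $I_2$ estimates the Bartlett factor at the hypothesised value $\theta$. Chen and Hall use instead

$$I(\gamma)=\{\theta:l_h(\theta)\le x^2(1+n^{-1}\gamma)\},$$

with $\gamma=\beta$ or $\gamma=\hat\beta$. Here $\beta=\frac12\mu_2^{-2}\mu_4-\frac13\mu_2^{-3}\mu_3^2$ and $\mu_j=E(Y-q)^j$. The estimate $\hat\beta$ replaces $\mu_j$ by $\hat\mu_j=n^{-1}\sum_iw_i(\hat\theta_q)^j$, where $\hat\theta_q=X_{(\lceil nq\rceil)}$. The same threshold applies to these intervals.

**THEOREM 4.1.** *Theorems 3.1–3.3, with $k=2$, remain true when $I_2$ is replaced by $I(\beta)$. They remain true for $I(\hat\beta)$ if, in addition, $f$ is Lipschitz near $\theta_q$ and $nh=O(\log n)$.*

Condition (3.5) implies the Lipschitz assumption. The restriction $nh=O(\log n)$ describes, up to passage to subsequences, exactly the range excluded by the assumption $nh/\log n\to\infty$. For $I(\hat\beta)$ with larger bandwidths we refer to Theorem 4.1 of Chen and Hall (1993).

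Suppose $K$ is symmetric and $f(\theta_q+u)-f(\theta_q)=O(|u|^s)$ for some $\frac12<s\le1$. Then $\mu=O(h^{1+s})$. Taking $h$ to be a sufficiently large multiple of $n^{-1}\log n$, we see that $I_2$ and $I(\beta)$ have error $O(n^{-2})$ although $f$ need not be differentiable.

Under (3.5), further correction gives more.

**COROLLARY 4.2.** *Assume (2.1) and (3.5), and let $k\ge2r-1$. If $h=c_0n^{-1}\log n$ with $c_0$ sufficiently large, then*

$$\Delta_k=O\{n^{1-2r}(\log n)^{2r}\}. \tag{4.1}$$

*Under (3.1) it suffices that $c_0\rho f(\theta_q)\ge2r-\frac32$. If the assumptions of Theorem 3.2 hold and $f^{(r-1)}(\theta_q)\ne0$, then $\liminf n^{2r-1}(\log n)^{-2r}\Delta_k>0$ for every sequence $h\to0$.*

The last assertion concerns the intervals $I_k$, and is not a bound for all confidence procedures. No estimate of $f$ or its derivatives is needed to come close to (4.1): the choice $h=n^{-1}\log n\log\log n$ costs only a factor $(\log\log n)^{2r}$.

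## 5. The kernel constant

Suppose $K$ is continuous, vanishes outside an interval $[u_1,u_2]$, and is nonzero almost everywhere inside it. We claim that (3.1) holds.

If it failed, then $\int_{u_1}^{u_2}\cos2\pi jG(u)\,du\le0$ for all $j\ge1$. The Fejér kernel $\mathcal F_J(y)=\sum_{|j|<J}(1-|j|/J)\cos2\pi jy$ would then satisfy

$$\int_{u_1}^{u_2}\mathcal F_J\{G(u)\}\,du\le u_2-u_1\quad\text{for every }J.$$

But $\mathcal F_J\ge0$, and $\mathcal F_J(y)\ge cJ$ for $|y|\le1/(2J)$. Since $G(u_1+u)=o(u)$ as $u\downarrow0$, the integral tends to infinity with $J$. This contradiction proves the claim. The uniform kernel has $\rho=\rho^*$, and is covered only by our upper bounds.

Suppose further that $K$ is positive, twice continuously differentiable and log-concave on $(-1,1)$. Then $g=(G^{-1})'$ satisfies $g''\circ G=(3K'^2-KK'')/K^5\ge0$, and $g''$ is not identically zero. Two integrations by parts give

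$$2-\rho_j=\int_0^1g(y)\cos2\pi jy\,dy=\int_0^1g''(y)\,\frac{\sin^2\pi jy}{2\pi^2j^2}\,dy.$$

The boundary terms vanish because $g$ is convex and integrable. For $j\ge2$ and $0<y<1$ we have $|\sin\pi jy|<j\sin\pi y$, and so $\mathscr J=\{1\}$. Theorem 3.3 therefore applies to the Epanechnikov, biweight and triweight kernels.

For the Epanechnikov kernel $K(u)=\frac34(1-u^2)$, numerical integration gives

$$\rho=2\int_0^1\big[1+\cos\{\tfrac12\pi(3u-u^3)\}\big]\,du\approx1.44.$$

The expected number of observations in the window must thus reach about $0.69\log n$ for the rate $n^{-1}$, and about $2.08\log n$ for the rate $n^{-2}$. These figures are asymptotic; we have not studied performance in small samples.

## 6. Proofs

Write $\varepsilon=n^{-1/2}$, $\mathrm i=\sqrt{-1}$ and $e(s)=\exp(2\pi\mathrm is)$. The letters $c$ and $C$ denote positive constants that may change between appearances. An event is *negligible* if its probability is $O(n^{-C})$ for every $C$.

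**PROOF OF THEOREM 3.1.** Steps 1–4 concern any statistic

$$\tilde R=R-\sum_{j=2}^{2k-2}\varepsilon^js_j(\hat\lambda),$$

where the $s_j$ are polynomials of fixed form with bounded coefficients. All estimates are uniform in those coefficients, and in $y$ on bounded sets.

*Step 1: reduction to finitely many moments.* Choose $D\ge2k+2$ so that the $s_j$ involve no moment of order above $D$. Put $\bar w_j=n^{-1}\sum_iw_i^j$ and $\bar w=(\bar w_1,\dots,\bar w_D)$. Then $E(\bar w)$ tends to the vector $w^0$ of central moments of a Bernoulli($q$) variable.

For $z$ near a point with $z_1=0$ and $z_2>0$, the polynomial $2\sum_{j\le D}(-1)^{j-1}t^jz_j/j$ has a unique maximiser near $t=0$. It is analytic in $z$ and is $O(|z_1|)$. The maximum may be written $A(z)^2$, with $A$ analytic and

$$A(z)=z_2^{-1/2}\{z_1+\tfrac13z_2^{-2}z_3z_1^2+O(|z_1|^3)\}. \tag{6.1}$$

The $w_i$ are bounded. When $\bar w$ is near $w^0$, concavity therefore shows that the maximiser in (2.2) is also $O(|\bar w_1|)$. Comparing the two objective functions gives $|l_h-nA(\bar w)^2|\le Cn|\bar w_1|^{D+1}$, and hence

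$$|R-n^{1/2}A(\bar w)|\le Cn^{1/2}|\bar w_1|^D.$$

Define $S=n^{1/2}A(\bar w)-\sum_j\varepsilon^js_j(\hat\lambda)$ when $\bar w$ lies in a small fixed neighbourhood of $w^0$, and $S=0$ otherwise. By Hoeffding's inequality, $|\bar w_1|\le\varepsilon\log n$ outside a negligible event. Consequently, outside a negligible event,

$$|\tilde R-S|\le n^{-k}. \tag{6.2}$$

*Step 2: the formal series.* Expansions for expectations of smooth functions need no Cramér condition; compare Götze and Hipp (1978). We give the argument because the covariance matrix here degenerates as $h\to0$.

Let $\xi_i$ be $Y_i$ standardised, and let $V$ have components $V_j=\varepsilon\sum_i(\xi_i^j-E\xi_i^j)$, $1\le j\le D$. Each $w_i$ is the same positive multiple of $\xi_i+\varepsilon d$, and $A(\bar w)$ is unaffected by that multiple. Taylor's formula gives

$$S=V_1+d+\sum_{a=1}^{2k}\varepsilon^aP_a(V,d,\lambda)+O\{\varepsilon^{2k+1}(1+|V|)^{2k+2}\}. \tag{6.3}$$

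Here $P_a$ is a polynomial, of degree at most $a+1$ in $V$, which does not depend on the choice of $D$. The bound is trivial when $\varepsilon|V|\ge c$, so it holds everywhere.

Let $\Sigma=\operatorname{var}V$. For complex vectors $\zeta$ with bounded real part,

$$Ee^{\zeta^TV}=e^{\zeta^T\Sigma\zeta/2}\Big\{1+\sum_{a=1}^{2k}\varepsilon^a\Pi_a(\zeta,\lambda)\Big\}+O\big[\{\varepsilon(1+|\zeta|)^3\}^{2k+1}\big]. \tag{6.4}$$

The $\Pi_a$ are the usual cumulant polynomials, of degree at most $3a$ in $\zeta$ and with the parity of $a$. When $\varepsilon(1+|\zeta|)^3\le1$, (6.4) follows by expanding the cumulant generating function. Otherwise every term is dominated by the remainder, since the left side and the Gaussian factor are bounded. No inverse of $\Sigma$ is used.

Cauchy's formula allows us to differentiate (6.4) at $\zeta=(\mathrm iu,0,\dots,0)$. This expands the expectation of $e^{\mathrm iuV_1}$ times any monomial in $V$. Now expand $e^{\mathrm iu(S-V_1-d)}$ by (6.3), and note that $\Sigma_{11}=1$. For some integer $C_1\ge2$ and all real $u$, we obtain

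$$Ee^{\mathrm iuS}=e^{\mathrm iud-u^2/2}\Big\{1+\sum_{a=1}^{2k}\varepsilon^ap_a(\mathrm iu,d,\lambda)\Big\}+O\{\varepsilon^{2k+1}(1+|u|)^{C_1}\}, \tag{6.5}$$

with polynomials $p_a$ that vanish at $u=0$. The main term is the Fourier–Stieltjes transform of

$$\mathcal E(y)=\Phi(y-d)+\sum_{a=1}^{2k}\varepsilon^aQ_a(y,d,\lambda)\phi(y-d),$$

where the $Q_a$ are polynomials. This defines the formal series of $\tilde R$. The series (2.3) is $\mathcal E^+(x)-\mathcal E^-(-x)$, where $\mathcal E^\pm$ belongs to $R^\pm$.

Take a smooth, compactly supported $\chi$ with integral $1$ and with vanishing moments of orders $1,\dots,2kC_1$. Put $\eta=\varepsilon^{1/C_1}$ and $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$. Convolution with $\chi_\eta$ changes a function with bounded derivatives by $O(n^{-k})$.

Let $F_S$ be the distribution function of $S$. Since $E|S|$ is bounded, the remainder in (6.5) is also $O(|u|)$. Fourier inversion thus bounds $(F_S-\mathcal E)*\chi_\eta$ by $C\varepsilon^{2k+1}(\log n+\eta^{-C_1})$. Hence

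$$F_S*\chi_\eta=\mathcal E+O(n^{-k}). \tag{6.6}$$

*Step 3: conditioning on the window.* Let $Z_i=(1,Y_i,\dots,Y_i^D)$ if $X_i$ is in the window, and $Z_i=0$ otherwise. Write $T=(T_0,\dots,T_D)=\sum_iZ_i$, and let $\tau=\{2+o(1)\}hf(\theta_q)$ be the probability of the window. Let $N$ count the $X_i\le\theta_q-h$. Given the $Z_i$, $N$ is binomial $\mathrm{Bi}(n-T_0,p)$, with $p=F(\theta_q-h)/(1-\tau)=q+O(h)$.

For $(N/n,T/n)$ near $(q,0)$, $\varepsilon S$ is an analytic function of $(N/n,T/n,\varepsilon)$. Its derivative in the first argument is $\sigma^{-1}$ at $(q,0,0)$. When $\varepsilon=0$, it vanishes precisely where $N+T_1=nq$. By the implicit function theorem, outside a negligible event, $S\le y$ is equivalent to $N\le B$, where

$$B=B(y,T)=nq-T_1+n^{1/2}H(y,T/n,\varepsilon). \tag{6.7}$$

The function $H$ has bounded derivatives of all orders, and $\partial H/\partial y\ge c$. At $T=0$, inversion of the binomial likelihood ratio gives

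$$B(y,0)=b(y)+O(\varepsilon),\qquad b(y)=nq+\sigma yn^{1/2}+\tfrac16(1-2q)y^2. \tag{6.8}$$

Let $\psi_1(b)=\frac12-(b-\lfloor b\rfloor)$, and let $\psi_{\ell+1}$ be the periodic primitive of $\psi_\ell$ with mean zero. The Fourier series of $\psi_\ell$ is $\sum_{j\ne0}(2\pi\mathrm ij)^{-\ell}e(jb)$.

We use the classical binomial expansion [Esseen (1945); Bhattacharya and Rao (1976), Section 23]. With $v^2=n_0p(1-p)$ and $b^\circ=(b-n_0p)/v$, it states that

$$P\{\mathrm{Bi}(n_0,p)\le b\}=\Phi(b^\circ)+\phi(b^\circ)\sum_{a=1}^{2k-1}v^{-a}\Big\{q_{a0}(b^\circ)+\sum_{\ell=1}^aq_{a\ell}(b^\circ)\psi_\ell(b)\Big\}+O(v^{-2k}). \tag{6.9}$$

The $q_{a\ell}$ are polynomials with coefficients continuous in $p$, and $q_{11}=1$. The formula results from Stirling's series and Euler–Maclaurin summation, and is uniform in real $b$ and in $p$ on compact subsets of $(0,1)$.

Let $\omega$ be a smooth function equal to $1$ near the origin, with support so small that (6.7) is defined whenever $\omega(T/n)\ne0$. Apply (6.9) with $n_0=n-T_0$ and $b=B$, multiply by $\omega(T/n)$, and take expectations. This gives $F_S=M+\Omega+O(n^{-k})$, where $M$ collects the terms containing no $\psi_\ell$, and

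$$\Omega(y)=\sum_{1\le\ell\le a<2k}\varepsilon^aE\{\psi_\ell(B)\,g_{a\ell}(y,T)\},\qquad g_{a\ell}=\omega(T/n)(\varepsilon v)^{-a}q_{a\ell}(B^\circ)\phi(B^\circ).$$

By (6.7), the derivatives of $B^\circ$ in $y$ are bounded, and those of order $i\ge1$ in $T$ are $O(n^{1/2-i})$. Therefore $M$ and $g_{a\ell}$ have bounded derivatives in $y$, and the derivatives of $g_{a\ell}$ of order $i\geq0$ in $T$ are $O(\varepsilon^i)$.

It follows that $M*\chi_\eta=M+O(n^{-k})$. Also $\partial B/\partial y\ge c/\varepsilon$, so each integration by parts in $\Omega*\chi_\eta$ gains a factor $O(\varepsilon/\eta)=O(\varepsilon^{1/2})$. Thus $\Omega*\chi_\eta=O(n^{-k})$. Comparison with (6.6) now shows that $M=\mathcal E+O(n^{-k})$, whence

$$F_S(y)=\mathcal E(y)+\Omega(y)+O(n^{-k}). \tag{6.10}$$

*Step 4: the oscillating terms.* Fix $a$ and $\ell$, and write $g(T)=g_{a\ell}(y,T)$. We split the Fourier series of $\psi_\ell$ at the frequency $j_1=\lfloor\min(e^m,n^{1/4})\rfloor$.

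Consider first $1\le j\le j_1$. Outside the window $Y$ is an integer, so by (2.1) the quantity $\varphi_j=Ee(-jY)$ satisfies

$$\log\varphi_j=-hf(\theta_q)\{\rho_j+\mathrm i\vartheta_j+o(1/|\log h|)\} \tag{6.11}$$

uniformly in $j$. Write $e(jB)g(T)=e(-jT_1)\tilde g(T)$. By (6.7) and the bound $j\le n^{1/4}$, the derivatives of $\tilde g$ of order $i$ are $O(n^{-i/4})$.

Choose $n'\le n$ with $n'\tau=O(\log n)$, and put $T'=\sum_{i\le n'}Z_i$ and $T''=T-T'$. A monomial of degree $i$ in $T'$ expands as a sum over tuples of indices. There are $O(n'^s)$ tuples with $s$ distinct indices. After multiplication by $e(-jT_1')$, each of these has expectation $O(\tau^s|\varphi_j|^{n'-s})$. Since $|\varphi_j|\ge\frac12$, the total is $O\{(\log n)^i|\varphi_j|^{n'}\}$. In the same way, $E|T'|^i=O\{(\log n)^i\}$.

Expand $\tilde g(T''+T')$ about $T''$, with remainder of order $4k+1$. Independence of $T'$ and $T''$ gives

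$$E\{e(jB)g(T)\}=\varphi_j^{n'}\big[E\{e(-jT_1'')\tilde g(T'')\}+O(n^{-1/4}\log n)\big]+O(n^{-k}).$$

Let $C_0=2k/\rho$. If $m>C_0\log n$, take $n'=\lceil C_0\log n/\{hf(\theta_q)\}\rceil$. Then $|\varphi_j|^{n'}$ and $e^{-\rho_jm}$ are both $O(n^{-k})$. If $m\le C_0\log n$, take $n'=n$. Then $T''=0$, and (6.11) gives $\varphi_j^n=\exp\{-m(\rho_j+\mathrm i\vartheta_j)+o(1)\}$. In either case, by (6.8),

$$E\{e(jB)g(T)\}=e^{-\rho_jm}\big[g(0)\,e\{jb(y)\}\,e^{-\mathrm im\vartheta_j}+o(1)\big]+O(n^{-k}), \tag{6.12}$$

uniformly in $1\le j\le j_1$. Negative frequencies follow by conjugation.

Next let $\psi^>$ be $\psi_\ell$ minus its Fourier terms with $|j|\le j_1$. It is bounded uniformly in $j_1$, and its $4k$-fold periodic primitive is $O(j_1^{-4k})$. To treat it we split off a smooth component and integrate by parts, a device familiar from limit theorems in total variation; see Bally and Caramellino (2016).

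Let $\nu$ be the image under $G$ of Lebesgue measure on $(-1,1)$. The law of $Y$, restricted to the window, is $hf(\theta_q)\{\nu+o(1)\}$ in total variation norm. The measure $\nu$ has an absolutely continuous part of mass at least $\rho^*$. So for any $0<\rho'<\rho^*$ there is a measure $\nu_0$, with a smooth and compactly supported density, such that $\|\nu-\nu_0\|<2-\rho'$.

Write the law of $Z_i$ as $\mathcal L=\mathcal L_1+\mathcal L_2$, where $\mathcal L_1$ is the image of $hf(\theta_q)\nu_0$ under $s\mapsto(1,s,\dots,s^D)$. The signed measure $\mathcal L_2$ satisfies $\|\mathcal L_2\|\le1-\rho'hf(\theta_q)$ for large $n$. We integrate $\psi^>(B)g(T)$ against

$$\mathcal L^{\otimes n}=\mathcal L_2^{\otimes n}+\sum_{i=1}^n\mathcal L_2^{\otimes(i-1)}\otimes\mathcal L_1\otimes\mathcal L^{\otimes(n-i)}.$$

The first term contributes $O(e^{-\rho'm})$. In the $i$th term of the sum, integrate first over the variable $s$ belonging to $\mathcal L_1$. By (6.7), on the support of $g$ we have $\partial B/\partial s=-1+O(\varepsilon)$, and the higher derivatives are bounded. Integrating by parts $4k$ times bounds that term by $Cj_1^{-4k}h\|\mathcal L_2\|^{i-1}$. Summation over $i$ yields

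$$E\{\psi^>(B)g(T)\}=O(e^{-\rho'm}+j_1^{-4k})=O(e^{-\rho'm}+n^{-k}). \tag{6.13}$$

Under (3.1), choose $\rho'$ with $\rho<\rho'<\min(\rho^*,\inf_{j\notin\mathscr J}\rho_j)$. Sum (6.12) against the Fourier coefficients of $\psi_\ell$, noting that $\sum_{j\le j_1}j^{-1}\le1+\min(m,\log n)$. The frequencies outside $\mathscr J$ contribute $O(e^{-\rho'm}+n^{-k}\log n)$. For large $n$, a member of $\mathscr J$ can exceed $j_1$ only if $m$ is bounded, and then $O(e^{-\rho'm})$ absorbs the missing term.

When $m\le C_0\log n$ we have $g_{11}(y,0)=\sigma^{-1}\phi(y)+o(1)$. The terms of $\Omega$ with $a\ge2$ carry a further factor $\varepsilon$. Hence (6.2), (6.10), (6.12) and (6.13) give

$$P(\tilde R\le y)=\mathcal E(y)+\varepsilon\sigma^{-1}\phi(y)e^{-\rho m}\big[\Psi\{b(y)\}+o(1)\big]+O(n^{-k}+\varepsilon e^{-\rho'm}), \tag{6.14}$$

where $\Psi(b)=\sum_{j\in\mathscr J}(\pi j)^{-1}\sin(2\pi jb-m\vartheta_j)$. The passage from $S$ to $\tilde R$ is valid because the main terms have bounded derivatives in $y$. For the same reason, (6.14) holds for $P(\tilde R<y)$.

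Without (3.1), the same estimates give $P(\tilde R\le y)=\mathcal E(y)+O(n^{-k}+\varepsilon e^{-cm})$ for each $c<\min(\rho,\rho^*)$.

*Step 5: the effect of the corrections.* Outside a negligible event we have $R^\pm-R=O(n^{-1})$, so that

$$\{|R|\le x-Cn^{-1}\}\subset\{\theta_q\in I_k\}\subset\{|R|\le x+Cn^{-1}\}. \tag{6.15}$$

Likewise $P(\theta_q\in I_k)=P(R^+\le x)-P(R^-<-x)+O(n^{-k})$. Apply (6.14) to both terms. Since $\Psi\{b(x)\}-\Psi\{b(-x)\}=2\pi^{-1}W_n(x)$, it remains only to evaluate (2.3).

The substitution $(\varepsilon,V,d)\mapsto(-\varepsilon,-V,-d)$ leaves $\bar w$ and $\hat\lambda$ unchanged. It therefore turns the Taylor series of $R^+$ into that of $-R^-$. The series in (6.4) is invariant under $(\varepsilon,\zeta)\mapsto(-\varepsilon,-\zeta)$. Hence $\mathcal E^-(-x;\varepsilon,d)=1-\mathcal E^+(x;-\varepsilon,-d)$, and so

$$\Gamma_a(-d,\lambda)=(-1)^a\Gamma_a(d,\lambda). \tag{6.16}$$

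Introducing $s_j$ leaves $\Gamma_a$ unchanged for $a<j$, and adds

$$s_j(\lambda)\{\phi(x-d)+(-1)^j\phi(x+d)\}$$

to $\Gamma_j$. By (2.4) and (6.16), both $\Gamma_j$ and its derivative then vanish at $d=0$. The Appendix shows that $\Gamma_1$ has this property already.

Thus $\Gamma_a=O(d^2)$ for $a\le\max(1,2k-2)$. For $k\ge2$, (6.16) gives

$$\varepsilon^{2k-1}\Gamma_{2k-1}=O(\varepsilon^{2k-1}|d|)=O(n^{-k}+\varepsilon^{2k-2}d^2).$$

Finally, $\Phi(x-d)-\Phi(-x-d)=\alpha-x\phi(x)d^2+O(d^4)$ and $d^2=\sigma^{-2}n\mu^2\{1+o(1)\}$. This proves the theorem. □

**PROOF OF THEOREM 3.2.** It suffices to prove (3.3) along subsequences on which $|d|$ and $m$ converge in $[0,\infty]$.

Suppose $|d|\to d_0>0$. Since $\bar w\to w^0$ in probability, Step 1 gives $R=n^{1/2}\sigma^{-1}\bar w_1\{1+o_p(1)\}$. Coverage then tends to $\Phi(x-d_0)-\Phi(-x-d_0)<\alpha$, and both sides of (3.3) are of order $1$. We may therefore assume that $d\to0$. Theorem 3.1 supplies the upper bound, and only the lower bound remains.

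Suppose $m$ is bounded, so that $n\mu^2=O(n^{-1})$. The window is empty with probability at least $c$, and on that event $R$ is a function of a binomial count. Within any bounded range its possible values are $O(\varepsilon)$ apart, and each has probability at least $c\varepsilon$. Choose such a value $x_n$ near the middle of the range of $x$. By (6.15), the coverages at $x_n\pm2Cn^{-1}$ differ by at least $c\varepsilon$, while the nominal levels differ by $O(n^{-1})$. Hence $\Delta_k\ge c\varepsilon$.

Suppose $m\to\infty$, and fix $j_0\in\mathscr J$. There is a point $x_n$ in the middle third of the range of $x$ at which the cosine in the $j_0$th term of $W_n$ has modulus at least $c$. If $q\neq\frac12$, this is because the argument of the cosine sweeps an interval of fixed positive length. If $q=\frac12$ and $K$ is symmetric, then $\vartheta_{j_0}=0$ and the cosine is $\pm1$.

On $[x_n,x_n+\varepsilon/\sigma]$ all the cosines vary by $O(\varepsilon)$, while $\sigma xn^{1/2}$ runs through a full period. A sine polynomial is odd, so its minimum is at most minus half the modulus of any coefficient. Therefore $W_n(x)\le-c$ at some point of this interval. At that point (3.2) gives

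$$P(\theta_q\in I_k)-\alpha\le-c(n\mu^2+\varepsilon e^{-\rho m})+Cn^{-k},$$

which completes the proof. □

**PROOF OF THEOREM 3.3.** Sufficiency follows from Theorem 3.1. Conversely, suppose the coverage error at level $\alpha$ is $O(n^{-k})$. As in the preceding proof, $n\mu^2\to0$. By (3.2), the second part of (3.4) then implies the first. Suppose the second part fails, so that $\rho m-(k-\frac12)\log n\to-\infty$ along a sequence $n_i$.

On the range $n_i\le n\le n_i+n_i^{3/4}$, the quantity $n_ih(n)$ is nonincreasing, is $O(\log n_i)$, and differs from $nh(n)$ by $o(1)$. Hence $n^{-k}=o(\varepsilon e^{-\rho m})$ throughout this range. Moreover, the range contains a run of $\lfloor n_i^{2/3}\rfloor$ consecutive integers on which $m$ varies by $o(1)$. Passing to a subsequence, we may assume that $m\to m_0\in[0,\infty]$ along these runs.

By symmetry of $K$, every $\vartheta_j$ is zero. If $m_0=\infty$, put $\Psi_0=\Psi$. If $m_0<\infty$, then $T_1$ converges in law to a compound Poisson variable $T^*$ with $Ee(jT^*)=e^{-m_0\rho_j}$, and we put $\Psi_0(b)=e^{\rho m_0}E\psi_1(b-T^*)$. In both cases $\Psi_0$ has at most countably many discontinuities. Since $\rho=\rho_1$, its Fourier series is a sine series beginning with $\pi^{-1}\sin2\pi b$.

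Suppose one $n$ is chosen from each run so that $b(\pm x)\to b_0\pm s$ modulo $1$, both limits being continuity points of $\Psi_0$. Then

$$P(\theta_q\in I_k)-\alpha\le\varepsilon\sigma^{-1}\phi(x)e^{-\rho m}\{\Psi_0(b_0+s)-\Psi_0(b_0-s)+o(1)\}. \tag{6.17}$$

For $m_0=\infty$ this follows from (3.2). For $m_0<\infty$, use (6.15), and then (6.2) and (6.10) with $k=1$ at $y=\pm x+O(n^{-1})$. In this case $T=O_p(1)$, so $B=b(\pm x)-T_1+o_p(1)$, and $g_{11}\to\sigma^{-1}\phi(x)$ boundedly in probability. The limit of $B$ modulo $1$ has no atom at the discontinuity of $\psi_1$, and (6.17) follows.

Put $c_1=\frac16(1-2q)x^2$, and choose $b_0\in\{c_1,c_1+q\}$ with $\cos2\pi b_0\ne0$. Both cosines could vanish only if $q=\frac12$, and then $c_1=0$, so a choice exists. The function $s\mapsto\Psi_0(b_0+s)-\Psi_0(b_0-s)$ is odd, with first sine coefficient $2\pi^{-1}\cos2\pi b_0$. It is therefore negative at some $s$ for which $b_0\pm s$ are continuity points.

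Modulo $1$, the sequence $nq+c_1$ returns to each neighbourhood of $b_0$ with bounded gaps. The sequence $\sigma xn^{1/2}$ moves in steps tending to zero, and covers a full period within each run. So $n$ can be chosen as required for (6.17). Along this choice the coverage error is at most $-c\varepsilon e^{-\rho m}$, which is not $O(n^{-k})$. □

**PROOF OF THEOREM 4.1.** Apply (6.14) with $k=2$ to the uncorrected root $R$. By the Appendix, $\Gamma_2(0,\lambda)=-x\phi(x)\{\beta+O(|\mu|)\}$. Using (6.16) as in Step 5, we obtain

$$P(|R|\le x)=\{\text{right side of (3.2) with }k=2\}-n^{-1}\beta x\phi(x), \tag{6.18}$$

uniformly for $x$ in compact subsets of $(0,\infty)$. The corresponding bound holds without (3.1). Replacing $x$ by $x(1+n^{-1}\beta)^{1/2}$ cancels the last term up to $O(n^{-2})$, and changes $W_n$ by $o(1)$. This proves Theorem 3.1 for $I(\beta)$. The proofs of Theorems 3.2 and 3.3 use no property of the interval except (3.2) and (6.15), so they apply as well.

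For $I(\hat\beta)$ we show that $\hat\beta$ may be treated as independent of $R$. Write $X_i=F^{-1}(U_i)$ with the $U_i$ uniform. Put $i_0=\lceil nq\rceil$, $L=\lceil n^{1/3}\rceil$ and

$$t_i=\frac{U_{(i_0)}-U_{(i_0+i)}}{U_{(i_0+L)}-U_{(i_0-L)}},\qquad |i|\le L.$$

The $t_i$ are jointly independent of the order statistics $U_{(i_0+i)}$ with $|i|\ge L$.

By binomial tail bounds, the following hold outside a negligible event:

- no interval of length $4h$ near $\theta_q$ contains more than $(\log n)^2$ observations;
- $|U_{(i_0)}-q|\le n^{-1/3}$;
- the denominator of $t_i$ is $2Ln^{-1}\{1+O(n^{-1/7})\}$.

Since $f$ is Lipschitz, we then have $(\hat\theta_q-X_{(i_0+i)})/h=2Lm^{-1}t_i\{1+O(n^{-1/7})\}$.

The function $\delta_j(u)=\{G(u)-q\}^j-\{1(u\ge0)-q\}^j$ vanishes outside $[-1,1]$ and is Lipschitz on each half-line. Put $\Sigma_j=\sum_{0<|i|<L}\delta_j(2Lt_i/m)$. At most $(\log n)^2$ terms matter, so outside a negligible event

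$$\hat\mu_j=w_j^0+n^{-1}\Sigma_j+O(n^{-1}),\qquad\Sigma_j=O\{(\log n)^2\}.$$

Also $\mu_j=w_j^0+n^{-1}m\int\delta_j+O(h^2)$. Linearising $\beta$ about $w^0$ gives, for constants $c_2,c_3,c_4$,

$$\hat\beta=\beta^*+O(n^{-1}),\qquad \beta^*=\beta+n^{-1}\sum_{j=2}^4c_j\Big(\Sigma_j-m\int\delta_j\Big).$$

The variable $\beta^*$ is bounded and depends only on the $t_i$.

Now $|t_i|$ has the $\mathrm{Beta}(|i|,2L-|i|)$ distribution. The $\mathrm{Beta}(i,2L-i)$ densities, $1\le i<2L$, sum to $2L-1$. Those with $i\ge L$ put total mass $o(1)$ on $[0,m/(2L)]$. Therefore $E\Sigma_j=m\int\delta_j+o(1)$, and $E\beta^*=\beta+o(n^{-1})$.

Form a second sample by keeping the order statistics with $|i|\ge L$ and replacing the vector of $t_i$ by an independent copy. Its signed root $R'$ has the law of $R$, and is independent of $\beta^*$. If the window misses $[X_{(i_0-L)},X_{(i_0+L)}]$, then $R'=R$. If it meets that interval, then outside a negligible event both roots are $O(\varepsilon L)=o(1)$.

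The coverage of $I(\hat\beta)$ thus lies, up to negligible terms, between the two probabilities

$$P\{|R'|\le x+\tfrac12n^{-1}x\beta^*\pm Cn^{-2}\}.$$

Condition on $\beta^*$ and apply (6.18). The term $n^{-1}x\phi(x)(\beta^*-\beta)$ has expectation $O(n^{-2})$, which proves Theorem 3.1 for $I(\hat\beta)$. Since (6.15) also holds, the other two theorems follow as before. □

**PROOF OF COROLLARY 4.2.** The upper bounds follow from Theorem 3.1 and (3.6). For the lower bound, use (3.3). If $\rho m\le\frac12\log n$, its last term is at least $n^{-1}$. Otherwise (3.6) gives $n\mu^2\ge cn^{1-2r}(\log n)^{2r}$. Both quantities are of larger order than $n^{-k}$. □

**THE SHAPE OF $I_k$.** Let $F$ be continuous. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside a negligible event the proportion of observations within $h$ of $\theta$ tends to zero uniformly in $\theta$. Taking $t$ in (2.2) to be a small multiple of $\bar w_1(\theta)$ shows that $l_h(\theta)\ge cn\bar w_1(\theta)^2$. So $\bar w(\theta)$ is close to $w^0$ wherever $|R(\theta)|\le x+1$. The corrections are $O(n^{-1})$ there, which gives the first property stated in Section 2.

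On the same set, the derivatives of the corrections with respect to each $Y_i$ are $O(n^{-2})$. On the other hand $\partial R/\partial Y_i=t/\{R(1+tw_i)\}\ge c\varepsilon$, where $t$ is the maximiser and the ratio is extended continuously to $R=0$. If $K\ge0$, each $Y_i(\theta)$ is nondecreasing in $\theta$, and by (2.2) so is $R(\theta)$. Hence $R^\pm(\theta)$ are nondecreasing on the interval $\{|R(\theta)|\le x+1\}$, and $I_k$ is an interval. □

## APPENDIX

**The first two terms of the formal series.** By (6.1), with $\tilde V=V_1+d$, the expansion (6.3) begins

$$\tilde V+\varepsilon(\tfrac13\lambda_3\tilde V^2-\tfrac12\tilde VV_2).$$

We have $E(V_1V_2)=\lambda_3$ and $E(V_1^3)=\varepsilon\lambda_3$. Apart from terms of order $\varepsilon^2$, the first three formal cumulants are therefore

$$d+\tfrac16\varepsilon\lambda_3(2d^2-1),\qquad 1+\tfrac13\varepsilon\lambda_3d,\qquad \varepsilon\lambda_3\{1+6(\tfrac13-\tfrac12)\}=0,$$

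and the higher ones vanish. It follows that $Q_1(y,d,\lambda)=\frac16\lambda_3(1-yd-d^2)$.

At $d=0$, the function $Q_1(y,d,\lambda)\phi(y-d)$ is even in $y$ and has zero derivative in $d$. Hence $\Gamma_1$ and its derivative vanish at $d=0$. This cancellation is implicit in the expansion of Chen and Hall (1993).

For the second term we quote the calculation of DiCiccio, Hall and Romano (1991), which also appears in Section 6 of Chen and Hall (1993). When $d=0$, apart from terms of order $\varepsilon^3$, the uncorrected root has formal mean $-\frac16\varepsilon\lambda_3$, formal variance $1+\varepsilon^2(\frac12\lambda_4-\frac{13}{36}\lambda_3^2)$, and no higher cumulants. Thus, before correction,

$$\Gamma_2(0,\lambda)=-x\phi(x)(\tfrac12\lambda_4-\tfrac13\lambda_3^2).$$
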